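\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{asm}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\Env}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Tower}{\textsc{Tower}}
\newcommand{\Sweep}{\textsc{Sweep}}
\newcommand{\Test}{\textsc{Test}}
\newcommand{\Scan}{\textsc{Scan}}

\title{Memory and Switching Lower Bounds for Anytime Optimization\\ under Correlated Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The HCT algorithm of Azar, Lazaric and Brunskill maximizes a locally smooth function under correlated bandit feedback without knowing the horizon. When the near-optimality dimension is zero, with at most $K$ near-optimal cells per depth, it stores $O(K\log n)$ nodes and changes arm $O(K\log^2 n)$ times in $n$ steps. We determine how far these costs can be lowered by an anytime learner whose regret has the optimal order. With fewer than $cK\log n$ bits of memory, $\Omega(K\log^2 n)$ switches are necessary. With $CK\log n$ bits, $O(K\log n\,\log^* n)$ switches suffice. No amount of memory removes the iterated logarithm $\log^* n$, although knowledge of the horizon does. The lower bounds hold for every mixing time, including the iid case. When the near-optimality dimension is positive there is no such trade-off: one algorithm with polylogarithmic memory removes the logarithmic factors from both the regret bound and the switching bound of HCT.
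\end{abstract}

\section{Introduction}

We study an $\X$-armed bandit~\cite{bubeck,kleinberg} in which the reward of an arm may depend on everything that happened before it was pulled. Azar, Lazaric and Brunskill~\cite{azar} introduced this model for policy search and proposed the high confidence tree (HCT) algorithm. Besides its regret bound, they emphasize that HCT is anytime, that it stores a small tree, and that it rarely changes arm. They single out the case of near-optimality dimension $d=0$, which contains every function lying between two multiples of the same cone around its maximum. If $K$ bounds the number of near-optimal cells at each depth and $\Gamma$ is the mixing time, their results for $d=0$ read
\[
\text{regret } O\big((1+\Gamma)\sqrt{Kn\log n}\big),\qquad O(K\log n)\text{ stored nodes},\qquad O(K\log^2 n)\text{ switches}.
\]
It has since been shown that $O(\log n)$ bits suffice for near-optimal regret with iid rewards when switches are not counted~\cite{zhu}. This suggests that both costs of HCT might be far from necessary. To our knowledge, no better switching bound for anytime learners in this class is known, and neither is any lower bound relating switches to memory.

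We prove two lower bounds (Sect.~\ref{ss:lower}) and match them with two algorithms (Sect.~\ref{s:alg} and~\ref{ss:upper}). The optimal regret is of order $\sqrt{(1+\Gamma)Kn}$. For learners that attain it with $W$ bits of memory, the least possible number of switches is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Horizon & Memory & Switches\\
\hline
unknown & $C\log^3 n\le W\le cK\log n$ & $\Theta(K\log^2 n)$\\
unknown & $W\ge CK\log n$ & $\Theta(K\log n\,\log^* n)$\\
known & $W\ge CK\log n$ & $\Theta(K\log n)$\\
\hline
\end{tabular}
\end{center}
Thus the switching bound of HCT can be improved if and only if the learner keeps, up to a constant factor, at least one bit for each node of the tree that HCT stores.

The two lower bounds have different causes. An anytime learner must return to many competing peaks whenever the elapsed time grows by a constant factor. If it cannot store their positions, it has to search for them again, and each search takes order $\log n$ switches. The factor $\log^* n$ comes from regions that were already discarded. After $y$ units of time, the probability of having discarded a region wrongly is at least $e^{-O(y)}$. This risk becomes unaffordable after $e^{O(y)}$ units, and the region must then be sampled again. The times of these forced returns grow like a tower of exponentials.

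\section{Preliminaries}\label{s:prelim}

\noindent\textbf{The optimization problem.} At step $t$ the learner pulls $x_t\in\X$ and receives a reward $r_t\in[0,1]$, possibly with a context $y_t$. Their law may depend on $x_t$ and on the whole history $\F_{t-1}$. We use the mixing assumption of~\cite{azar}, which implies their ergodicity assumption.

\begin{asm}[Mixing]\label{a:mix}
There are $f:\X\to[0,1]$ and $\Gamma\ge0$ such that, after any history, if $x$ is pulled at steps $t+1,\dots,t+m$, then $\big|\E\big[\sum_{i=1}^m(r_{t+i}-f(x))\mid\F_t\big]\big|\le\Gamma$.
\end{asm}

We write $\gamma=1+\Gamma$ and $f^*=\sup f$. The \emph{gap} of $x$ is $f^*-f(x)$, and the regret is $R_n=nf^*-\sum_{t\le n}r_t$.

\medskip\noindent\textbf{The cover tree.} The learner is given an infinite binary tree of nested cells, whose cells at each depth partition $\X$. Each node $v$ has an arm $x_v$ in its cell. For a dissimilarity $\ell$ and some $\rho\in(0,1)$, the cells of depth $h$ have diameter at most $\eps_h:=\rho^h$.

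\begin{asm}[Local smoothness]\label{a:smooth}
There is a maximizer $x^*$ of $f$ with $f^*-f(x)\le\ell(x^*,x)$ for all $x$.
\end{asm}

\begin{asm}[Near-optimality]\label{a:dim}
For every $h\ge 0$, at most $K\rho^{-dh}$ cells of depth $h$ contain an arm with gap at most $3\eps_h$.
\end{asm}

Counting cells in Asm.~\ref{a:dim} follows~\cite{grill}. We denote by $\Env(K,d,\Gamma)$ the class of environments satisfying Asm.~\ref{a:mix}--\ref{a:dim}. The upper bounds hold on every cover tree. The lower bounds are proved on \emph{the interval}: $\X=[0,1)$ with dyadic cells, $\ell(x,x')=|x-x'|^\alpha$ and $\rho=2^{-\alpha}$, for any $\alpha>0$. There the geometric assumptions of~\cite{azar} hold, and their covering condition is equivalent to Asm.~\ref{a:dim} up to a constant factor in $K$.

The letters $c,C$ denote positive constants that depend only on $\rho$ and $d$ and may change between occurrences. We write $\log^* x$ for the number of times $\log$ must be applied to $x$ to obtain a value at most $1$.

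\medskip\noindent\textbf{Switches and memory.} The number of switches is $S_n=|\{2\le t\le n:x_t\ne x_{t-1}\}|$. A learner has a random seed $\omega$ and a state $\sigma_t$, with
\[
x_t=\pi_t(\omega,\sigma_{t-1}),\qquad \sigma_t=\psi_t(\omega,\sigma_{t-1},r_t,y_t)
\]
for arbitrary measurable maps $\pi_t,\psi_t$. It uses $W_n$ bits if, for each $t\le n$, the state ranges over a fixed set of at most $2^{W_n}$ values. The clock, the seed and all computation are free, and $W_n=\infty$ is allowed.

\medskip\noindent\textbf{Relationship to other models.} With $K$ unrelated iid arms and a known horizon, near-optimal regret takes $\Theta(K\log\log n)$ switches~\cite{cesa,simchi}. The closest results on memory are the trade-offs between memory and the number of \emph{batches}, for finitely many arms~\cite{huang} and for Lipschitz bandits~\cite{lyu}. A batch may contain any number of switches, so batches and switches are different resources. Iterated logarithms have appeared in the number of batches of an anytime algorithm~\cite{jin} and, as a function of the number of arms, in the round complexity of best-arm identification~\cite{agarwal}.

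\section{The Tower and Sweep algorithms}\label{s:alg}

Both algorithms know $\rho$, $\Gamma$, $K$ and $d$. Let $a=15/((1-\rho)\rho^2)$, let $b$ be the least integer with $3\rho^{-b}\ge2a+6$, and let $Q_h$ be the least power of two that is at least $2^{b+1}K\rho^{-dh}$.

\medskip\noindent\textbf{Testing an arm.} The procedure $\Test(x,\phi,\eta,\lambda)$ has a floor $\phi$, a precision $\eta\le1$ and a confidence parameter $\lambda\ge1$. It pulls $x$ up to $m=\lceil12\gamma(\lambda+2)/\eta^2\rceil$ times in a row, rounding each reward down to a multiple $\tilde r$ of $\eta$. It \emph{aborts} and returns $-\infty$ as soon as the running sum of $\phi-\tilde r$ exceeds $2m\eta$. Otherwise it returns the average of the rounded rewards. We call $m$ its \emph{nominal length}.

\medskip\noindent\textbf{Scanning a depth.} The procedure $\Scan(h,\theta,\lambda)$ receives an estimate $\theta$ of $f^*$ and, one at a time, the children of a set $A_{h-1}$ of nodes of depth $h-1$. The set $A_0$ consists of the root. All its tests use the floor $\phi=\theta-(a+2)\eps_h$.
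\begin{enumerate}
\item \emph{Filter.} Starting from $A_h=\emptyset$, admit an arriving node $v$ to $A_h$ if $\Test(x_v,\phi,\eps_h,\lambda)$ does not abort and $|A_h|<Q_h$.
\item \emph{Tournament.} Admitted nodes fill, in order, the $Q_h$ slots of a knockout bracket. A match is played as soon as both contestants are known, and slots still empty at the end are byes. In round $i\ge1$ both contestants are tested with precision $\eta_i=(4/5)^i\eps_h/16$ and confidence parameter $\lambda+i$. The larger value wins, with ties broken arbitrarily.
\item \emph{Report.} If there is a winner $v$, run $\Test(x_v,\phi,\eps_h,\lambda)$. Unless it aborts, report the arm $x_v$ and the returned value $\hat\theta_h$.
\end{enumerate}
Knockout tournaments with growing sample sizes go back to~\cite{feige}; see~\cite{assadi} for their use on streams. The reports define a chain of estimates. We set $\theta_0=0$ and let $\theta_h$ be the closest number to $\hat\theta_h$ among the multiples of $\eps_h$ within distance $10\eps_{h-1}$ of $\theta_{h-1}$. If there is no report, $\theta_h$ is the smallest of these multiples.

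\medskip\noindent\textbf{The general structure.} Fix a parameter $w\ge1$ and a constant $C_1\ge1$ with $C_1\rho^{-i/2}\ge2i$ for all $i\ge0$. Let $g=\lceil C_1w^2\rceil$ and
\[
\lambda(i)=4\log(e/\rho)\,g\,\lceil\rho^{-i/2}\rceil,\qquad g_0=0,\qquad g_{r+1}=g\,\lceil\rho^{-g_r/2}\rceil .
\]
Epoch $k=1,2,\dots$ lasts $T_k=\lceil C_2\,g\gamma K\rho^{-(d+2)k}\rceil$ steps. It begins by scanning some depths $h\le k$ with confidence parameter $\lambda(k-h)$, and we call $k-h$ the \emph{lag}. The constant $C_2$ is large enough for the scans to fit (Eq.~\ref{eq:length}). A new scan of a depth replaces the previous one. The rest of the epoch is spent on the deepest reported arm, or on the arm of the root if none is reported.

\medskip\noindent\textbf{\Tower{} and \Sweep.} The two algorithms differ in which depths they scan.
\begin{itemize}
\item \Tower{} stores the sets $A_h$, the reported arms and the estimates. Let $L_k=\max(\{1\}\cup\{2g_r:r\ge1,\ g_r\text{ divides }k\})$. In epoch $k$ it runs $\Scan(h,\theta_{h-1},\lambda(k-h))$ and updates $\theta_h$, for $h=\max(1,k-L_k+1),\dots,k$ in this order.
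\item \Sweep{} uses $w=1$ and keeps only the deepest estimate $\theta^{\rm old}$ of the previous epoch (initially $0$). In epoch $k$ it runs $\Scan(h,\theta^{\rm old},\lambda(k-h))$ for all $h=1,\dots,k$. The scans are interleaved depth first: when a node of depth $h<k$ is admitted, its children are passed at once to the scan of depth $h+1$. The sets $A_h$ are never stored. When the traversal ends, the tournaments are completed and $\theta_1,\dots,\theta_k$ are computed.
\end{itemize}

\section{Theoretical Analysis}

We first state the lower bounds and then the guarantees of the two algorithms. The proofs are in the appendices.

\subsection{Lower Bounds}\label{ss:lower}

In this subsection we work on the interval, with $\Gamma\ge0$, $w\ge1$, $K\ge C$ and $n\ge(2w\gamma K)^C$ for a sufficiently large constant $C$. We consider two forms of an anytime guarantee. Each is required for every $t\le n$ and every environment in $\Env(K,0,\Gamma)$:
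\[
\text{(E)}\quad \E R_t\le w\sqrt{\gamma Kt},\qquad\qquad
\text{(P)}\quad \Prob\big(R_t\le w\sqrt{\gamma Kt}\big)\ge3/4 .
\]
The learner may know all the parameters.

\begin{theorem}[Memory against switches]\label{t:memory}
If a learner satisfies {\rm(E)} or {\rm(P)} and $W_n\le cK\log n$, then in some environment of $\Env(K,0,\Gamma)$
\[
\E S_n\ge c\,\frac{K\log^2n}{\log(2w)} .
\]
\end{theorem}

\noindent\textbf{Remark (the bound).} For constant $w$ this is the switching bound of HCT. For fixed $\Gamma$, the regret bound of HCT corresponds to (P) with $w=O(\sqrt{\log n})$. Even that weaker guarantee forces $\Omega(K\log^2n/\log\log n)$ switches on a learner with little memory.

\begin{theorem}[Switches with unlimited memory]\label{t:star}
There is an environment in $\Env(K,0,\Gamma)$, not depending on $n$ or $w$, in which every learner satisfying {\rm(E)} has
\[
\E S_n\ge c\,K\log n\,\big(1+\log^*n-\log^*w\big).
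\]
\end{theorem}

Expected regret is sensitive to rare failures, so one may suspect that they alone cause the factor $\log^*n$. The next result shows that it persists under (P), for functions with a single maximum.

\begin{theorem}[Constant success probability]\label{t:prob}
If a learner satisfies {\rm(P)}, then there is an environment in $\Env(K,0,\Gamma)$ with $c|x-x^*|^\alpha\le f^*-f(x)\le|x-x^*|^\alpha$ for all $x$, in which
\[
\E S_n\ge c\log n\,\big(\log^*n-\log^*(wK)-C\big).
\]
\end{theorem}

\subsection{Regret and Complexity of the Algorithms}\label{ss:upper}

\begin{theorem}[Upper bounds]\label{t:upper}
Consider any cover tree and any environment in $\Env(K,d,\Gamma)$. The regret bounds below hold for all $n$. The other bounds hold surely for $n\ge2w\gamma K$.
\begin{itemize}
\item[(a)] For $d=0$, \Tower{} satisfies
\[
\E R_n\le Cw\sqrt{\gamma Kn},\qquad S_n\le CK\log n\,(1+\log^*n-\log^*w),\qquad W_n\le CK\log n .
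\]
\item[(b)] For $d\ge0$, \Sweep{} satisfies $\E R_n\le C(\gamma K)^{\frac1{d+2}}n^{\frac{d+1}{d+2}}$ and $W_n\le C\log^3n$. Moreover $S_n\le CK\log^2n$ if $d=0$, and $S_n\le CK\big(n/(\gamma K)\big)^{\frac d{d+2}}$ if $d>0$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{c:table}
On the interval, let $K\ge C$ and $n\ge(2\gamma K)^C$. The minimax expected regret over $\Env(K,0,\Gamma)$ is $\Theta(\sqrt{\gamma Kn})$. Let $w$ be a sufficiently large constant. The least worst-case value of $\E S_n$ among learners with $W$ bits that satisfy {\rm(E)} is given by the first two rows of the table in the introduction. If {\rm(E)} is required only at $t=n$, it is given by the third row.
\end{corollary}

\noindent\textbf{Remark (resampling).} HCT may resample a node each time the clock doubles. By Thm.~\ref{t:star} and Thm.~\ref{t:upper}(a), the right number of visits per node is of order $1+\log^*n-\log^*w$, where $w$ is the factor by which the regret may exceed its optimal order.

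\medskip\noindent\textbf{Remark (positive dimension).} For $d>0$, Thm.~\ref{t:upper}(b) removes a factor $(\gamma\log n)^{1/(d+2)}$ from the regret bound of~\cite{azar}, in expectation, and a factor $(\log n)^{(d+4)/(d+2)}$ from their switching bound. The usual hidden-bump argument shows that fewer switches are impossible at this regret. Take the interval with $\alpha=1/d$, where Asm.~\ref{a:dim} always holds with $K=1$. Split it into $M$ equal parts $J$ and let $\Delta=(2M)^{-\alpha}$. The noiseless environments $f=0$ and $f=\Delta\mathbf 1_J$ are in the class and look the same until $J$ is visited. A learner with $\E R_n\le\Delta n/2$ therefore visits each $J$ with probability at least $1/2$ when $f=0$, so $\E S_n\ge M/2-1$. At the regret of \Sweep{} one may take $M$ of order $(n/\gamma)^{d/(d+2)}$.

\section{Application to Policy Search in MDPs}

In the reduction of~\cite{azar} an arm is a policy, and a switch is the deployment of a new policy. Thm.~\ref{t:upper} applies to every policy class whose average reward satisfies Asm.~\ref{a:mix}--\ref{a:dim}. The environments behind Thm.~\ref{t:memory}--\ref{t:prob} are MDPs with two states, the state being the previous reward, and the arms are the policies that play a constant action in $[0,1)$. The lower bounds therefore count deployments in policy search over such a class, even when the state is observed and the mixing time is known.

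\section{Discussion and Future Work}

For $d=0$ the size of the tree stored by HCT marks a threshold. Below a constant number of bits per node, the switching bound of HCT is optimal. Above it, one factor $\log n$ can be replaced by $\log^*n$ and by nothing smaller.

Three questions remain. First, our algorithms use $K$ and $d$, which HCT does not need, and we have not shown that the same upper bounds hold without them. Second, \Sweep{} uses $O(\log^3n)$ bits, so we have shown Thm.~\ref{t:memory} to be tight only for $K\ge C\log^2n$ and constant $w$. Third, we have not determined the number of switches when the memory is small and the horizon is known.

\appendix

\section{The Hard Environments}\label{app:hard}

\noindent\textbf{The rewards.} Given $f:[0,1)\to[1/4,3/4]$, let $r_0=0$. At step $t$, with probability $\Gamma/\gamma$ set $r_t=r_{t-1}$, and otherwise draw $r_t$ from the Bernoulli law with mean $f(x_t)$. There are no contexts. For a fixed arm this is the two-state chain that is extremal in~\cite{leon}. Repeated pulls of $x$ give $\E[r_{t+i}-f(x)\mid\F_t]=(\Gamma/\gamma)^i(r_t-f(x))$, so Asm.~\ref{a:mix} holds. Let $\bar R_t=\sum_{i\le t}(f^*-f(x_i))$, and let $N_J(t)$ be the number of pulls in a set $J$ up to step $t$.

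\begin{lemma}\label{l:pseudo}
In every such environment belonging to $\Env(K,0,\Gamma)$, {\rm(E)} implies $\E\bar R_t\le w\sqrt{\gamma Kt}$, and each of {\rm(E)} and {\rm(P)} implies $\Prob(\bar R_t\le5w\sqrt{\gamma Kt})\ge2/3$.
\end{lemma}

\begin{proof}
The sum $M_t=\sum_{i\le t}(\gamma r_i-\Gamma r_{i-1}-f(x_i))$ is a martingale, and $R_t=\bar R_t+\Gamma r_t-M_t$. This gives the first claim, and Markov's inequality gives the second under (E). The conditional variance of $r_i$ is at most $1/\gamma$, so $\E M_t^2\le\gamma t$ and $\Prob(M_t>4\sqrt{\gamma t})\le1/16$. The claim under (P) follows from $3/4-1/16\ge2/3$.
\end{proof}

The next lemma is the standard change of measure~\cite{lai,garivier}. Here $\kl$ is the binary relative entropy and $\F_t$ is generated by $\omega,r_1,\dots,r_t$, so that $x_{t+1}$ is $\F_t$-measurable.

\begin{lemma}\label{l:kl}
Let $f,f'$ agree outside $J$ and differ by at most $2u$ on $J$, and let $\Prob,\Prob'$ be the corresponding laws. For every bounded stopping time $\tau$ and every $A\in\F_\tau$,
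\[
\kl(\Prob(A),\Prob'(A))\le22u^2\,\E N_J(\tau)/\gamma .
\]
If $A\in\F_t$ and $A\subseteq\{N_J(t)\le m\}$, then $\kl(\Prob(A),\Prob'(A))\le22u^2m/\gamma$, and hence
\begin{equation}\label{eq:kl}
\Prob(A)\log(1/\Prob'(A))\le22u^2m/\gamma+1 .
\end{equation}
\end{lemma}

\begin{proof}
Pulls outside $J$ contribute no relative entropy. By convexity, a pull in $J$ contributes at most $\gamma^{-1}\kl(f(x),f'(x))\le\gamma^{-1}(2u)^2/(3/16)\le22u^2/\gamma$. The chain rule and data processing give the first claim. For the second, stop at step $t$ or just before the $(m+1)$-st pull in $J$, whichever comes first. Finally, $\kl(p,p')\ge p\log(1/p')-\log2$.
\end{proof}

\noindent\textbf{The functions.} Let $q\ge4$ be the least power of two with $\beta:=q^{-\alpha}\le1/4$, and let $u_j=\beta^{j+2}/3$. We write arms in base $q$. An interval of \emph{level} $j$ consists of the arms with given first $j$ digits. A point or an interval is \emph{admissible} if all its digits are in $\{1,2\}$. Put $D(z,x)=u_j$ if $z$ and $x$ share exactly $j$ leading digits, and $D(z,z)=0$. Let $C_0=18^{1/\alpha}q^2$.

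\begin{lemma}\label{l:pinch}
Suppose that $f$ has an admissible maximizer $x^*$ and that, for a finite set $Z$ and all $x$,
\[
\tfrac12\min_{z\in Z}D(z,x)\le f^*-f(x)\le3D(x^*,x).
\]
Then Asm.~\ref{a:smooth} holds, and Asm.~\ref{a:dim} holds with $d=0$ whenever $K\ge C_0|Z|$.
\end{lemma}

\begin{proof}
If $x$ shares exactly $j$ digits with $x^*$, it lies outside the level-$(j+1)$ interval of $x^*$. Digit $j+2$ of $x^*$ is neither $0$ nor $q-1$, so $|x-x^*|^\alpha\ge\beta^{j+2}=3D(x^*,x)$. Next, an arm with gap at most $3\rho^h$ lies in $\{x:D(z,x)\le6\rho^h\}$ for some $z\in Z$. This set is a dyadic interval of length at most $C_02^{-h}$, so it meets at most $C_0$ cells of depth $h$.
\end{proof}

Let $\kappa=2^s$ be the largest power of two with $C_0(\kappa+1)\le K$. Then $K\le3C_0\kappa$, and we may assume $\kappa\ge8$. Let $Z=\{z^1,\dots,z^\kappa\}$ be admissible points whose first $s$ digits run through $\{1,2\}^s$, and define
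\[
f_Z(x)=\tfrac12-\min_iD(z^i,x).
\]
For $j\ge s$ let $I_{i,j}$ be the level-$j$ interval of $z^i$. It has two admissible subintervals of level $j+1$. One is $I_{i,j+1}$, and we call the other $J_{i,j}$. If $J$ is either of them, choose an admissible $z\in J$ and set
\[
f_Z^J(x)=\tfrac12+u_j-D(z,x)\quad(x\in J),\qquad f_Z^J(x)=f_Z(x)\quad(x\notin J).
\]
For $x\notin J$ we have $u_j\le D(z,x)$ and $D(z^i,x)\le D(z,x)$, so the gap of $x$ under $f_Z^J$ is at most $2D(z,x)$. Hence Lem.~\ref{l:pinch} applies to $f_Z$ with the set $Z$, and to $f^J_Z$ with the set $Z\cup\{z\}$. Both environments are in $\Env(K,0,\Gamma)$, and we denote their laws by $\Prob$ and $\Prob^J$. The two functions differ by at most $2u_j$, and only on $J$. Under $\Prob^J$ every arm outside $J$ has gap at least $u_j$.

\section{Proof of Thm.~\ref{t:memory}}\label{app:memory}

For $j\ge s$ let $t'_j=\lfloor\gamma\kappa/(400u_j^2)\rfloor$ and $t_j=\lceil400w^2\gamma K/u_j^2\rceil$. We call $(t'_j,t_j]$ the window of level $j$, and consider only levels with $t_j\le n$.

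\medskip\noindent\textbf{Step 1: Many peaks are visited in each window.} Fix $Z$ and $j$, and let $J=I_{i,j+1}$. We have $5w\sqrt{\gamma Kt_j}\le u_jt_j/4$. By Lem.~\ref{l:pseudo}, with $\Prob^J$-probability at least $2/3$, at most $t_j/4$ of the first $t_j$ pulls are outside $J$. Since $t'_j\le t_j/2$, the event $V_i$ that $J$ is pulled in the window has $\Prob^J(V_i)\ge2/3$.

Let $\tau$ be the step before the first such pull, or $t_j$ if there is none. Then $V_i\in\F_\tau$ and $N_J(\tau)=N_J(t'_j)$. Lem.~\ref{l:kl} and Pinsker's inequality give
\[
\Prob(V_i)\ge\tfrac23-\sqrt{11u_j^2\,\E N_J(t'_j)/\gamma}.
\]
The $\kappa$ intervals are disjoint, so the average over $i$ of the square root is at most $\sqrt{11/400}<1/6$. The expected number of visited intervals is thus at least $\kappa/2$. Since this number never exceeds $\kappa$, it is at least $\kappa/4$ with probability at least $1/3$.

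\medskip\noindent\textbf{Step 2: Finding the peaks takes many arms.} Now draw the digits of the $z^i$ after position $s$ independently and uniformly from $\{1,2\}$. Consider a deterministic procedure that adaptively asks for the exact value of $f_Z$ at no more than $\nu$ points. A point outside $\bigcup_iI_{i,s}$ has a value that does not depend on the random digits. For a point $x\in I_{i,s}$, reveal the digits of $z^i$ up to and including the first that differs from the corresponding digit of $x$. This determines $f_Z(x)$.

Each newly revealed digit agrees with $x$ with conditional probability at most $1/2$. The number $G$ of new digits revealed by a query therefore satisfies $\E[(4/3)^G\mid\text{past}]\le\sum_{l\ge1}2^{-l}(4/3)^l=2$. If the queries hit $\kappa/4$ of the intervals $I_{i,j+1}$, then at least $\kappa(j-s)/4$ random digits have been revealed. By Markov's inequality this has probability at most
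\begin{equation}\label{eq:query}
2^\nu(3/4)^{\kappa(j-s)/4}\le2^{\nu-\kappa(j-s)/10}.
\end{equation}

\noindent\textbf{Step 3: Union bound over the memory.} This step follows the method of Borodin and Cook~\cite{borodin}. Generate the rewards as $r_t=\mathbf 1\{U_t\le(\Gamma r_{t-1}+f_Z(x_t))/\gamma\}$ with independent uniform variables $U_t$. Condition on $\omega$ and on the $U_t$ in the window, which are independent of $Z$. For each fixed value of the pair $(\sigma_{t'_j},r_{t'_j})$, the run started from that value is a deterministic procedure that learns about $Z$ only through the values of $f_Z$ at the arms it pulls. Stop it before it pulls its $(\nu+1)$-st distinct arm, so that Eq.~\ref{eq:query} applies. The actual run in the window is one of these at most $2^{W_n+1}$ runs.

Take $\nu=\lfloor\kappa(j-s)/20\rfloor$ and suppose that
\begin{equation}\label{eq:small}
W_n+4\le\kappa(j-s)/20 .
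\end{equation}
The probability that the learner visits $\kappa/4$ of the intervals while using at most $\nu$ distinct arms in the window is then at most $1/8$. By Step~1, with probability at least $1/3-1/8>1/5$ the window contains at least $\nu$ switches.

\medskip\noindent\textbf{Step 4: Summing over windows.} Consider the levels with $n^{1/2}\le u_j^{-2}\le n^{3/4}$. Because $n\ge(2w\gamma K)^C$, there are at least $c\log n$ of them, and each has $t_j\le n$ and $j-s\ge c\log n$. Thus Eq.~\ref{eq:small} holds if the constant in the hypothesis on $W_n$ is small enough. Moreover $t_j\le t'_{j+l}$ as soon as $\beta^{-2l}\ge Cw^2$, so at least $c\log n/\log(2w)$ of the windows are disjoint. Each contains at least $cK\log n$ switches in expectation. The bound holds on average over $Z$, and therefore for some $Z$. \qed

\section{Proof of Thm.~\ref{t:star}}\label{app:star}

Fix any $Z$ and use the environment $f_Z$. The intervals $J_{i,j}$, for $i\le\kappa$ and $j\ge s$, are pairwise disjoint. Let $C_3=528C_0$ and
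\[
y_0=0,\qquad y_r=4w^2\exp(8+8C_3y_{r-1}),\qquad t_{j,r}=\lceil\gamma Ky_r/u_j^2\rceil\le2\gamma Ky_r/u_j^2 .
\]

\noindent\textbf{Step 1: Discarded intervals are sampled again.} Fix $j\ge s$ and $r\ge1$ with $t:=t_{j,r}\le n$. Let $t'=t_{j,r-1}$ and $m=\lfloor4t'/\kappa\rfloor\le t/2$. For $J=J_{i,j}$ let $A=\{N_J(t)\le m\}$. Under $\Prob^J$ this event forces $\bar R_t\ge u_jt/2$, so Lem.~\ref{l:pseudo} gives
\[
\Prob^J(A)\le\frac{2w\sqrt{\gamma Kt}}{u_jt}\le\frac{2w}{\sqrt{y_r}}=\exp(-4-4C_3y_{r-1}).
\]
Also $22u_j^2m/\gamma\le176(K/\kappa)y_{r-1}\le C_3y_{r-1}$. By Eq.~\ref{eq:kl}, $\Prob(A)\le1/4$. In expectation, at least $3\kappa/4$ of the intervals $J_{1,j},\dots,J_{\kappa,j}$ therefore have more than $m$ pulls by step $t$. At most $\kappa/4$ of them have more than $m$ pulls by step $t'$. Hence in expectation at least $\kappa/2$ of them are pulled during $(t',t]$.

\medskip\noindent\textbf{Step 2: From visits to switches.} All but at most one of these intervals are entered by a switch inside $(t',t]$. Different triples $(i,j,r)$ give different switches, because the $J_{i,j}$ are disjoint and, for fixed $j$, so are the time windows. Thus
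\[
\E S_n\ge(\kappa/2-1)\,\big|\{(j,r):j\ge s,\ r\ge1,\ t_{j,r}\le n\}\big| .
\]

\noindent\textbf{Step 3: Counting the pairs.} We have $t_{j,r}\le n$ whenever $2\gamma K/u_j^2\le\sqrt n$ and $y_r\le\sqrt n$. The first condition holds for at least $c\log n$ levels $j\ge s$. The second holds exactly for $r\le\bar r$, for some $\bar r\ge1$. Now $\log^*y_1\le\log^*w+C$. For $r\ge2$ we have $y_r\le\exp((8C_3+1)y_{r-1})$, and so $\log^*y_r\le\log^*y_{r-1}+C$. From $y_{\bar r+1}>\sqrt n$ we get $1+\log^*n-\log^*w\le C\bar r$, which completes the proof. \qed

\section{Proof of Thm.~\ref{t:prob}}

Under (P) the failure probability at a single level need not be small. We therefore place an independent choice at every level, so that the failure probabilities add up.

\medskip\noindent\textbf{Step 1: A random function.} Attach an independent uniform sign $\xi_v$ to each finite word $v$ over $\{1,2\}$, and let $f_\xi(x)=\frac12+\sum_{j\ge0}u_je_j(x)$. Here $e_j(x)=0$ if the word $v$ formed by the first $j$ digits of $x$ is not admissible. Otherwise $e_j(x)$ is $0$, $\xi_v$ or $-1$, according to whether the next digit is $1$, $2$ or anything else.

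Define $x^*$ digit by digit: the prefix $v$ is followed by $2$ if $\xi_v=1$, and by $1$ otherwise. If $x$ shares exactly $j$ digits with $x^*$, then $e_i(x^*)-e_i(x)$ is $0$ for $i<j$, lies in $\{1,2\}$ for $i=j$, and lies in $[-1,2]$ for $i>j$. Since $\sum_{i>j}u_i\le u_j/3$, the gap of $x$ lies in $[2u_j/3,8u_j/3]$. So Lem.~\ref{l:pinch} applies with $Z=\{x^*\}$. As $|x-x^*|^\alpha\le\beta^j$, the gap also has the lower bound stated in the theorem. From now on $\Prob$ is the joint law of $\xi$ and of the run in $f_\xi$.

Let $J_j$ be the interval whose digits are the first $j$ digits of $x^*$ followed by $2$. Call $j$ a \emph{side level} if $x^*\notin J_j$. This has probability $1/2$, and the intervals $J_j$ of the side levels are disjoint. Let $\xi^{(j)}$ be obtained by flipping the sign attached to the first $j$ digits of $x^*$. That prefix depends only on the signs of shorter words, so $\xi^{(j)}$ has the same law as $\xi$. The flip changes the function by $2u_j$ on $J_j$ and nowhere else, and the new maximizer shares exactly $j$ digits with $x^*$.

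\medskip\noindent\textbf{Step 2: The levels share one error budget.} Let $t_k=\lceil1600w^2\gamma K/u_k^2\rceil$, and let $B$ be the largest integer with $t_{3B}\le n$. Then $B\ge c\log n$. For $k\le3B$, let $E_k$ be the event that more than half of the first $t_k$ pulls share at least $k+1$ digits with $x^*$. All other arms have gap at least $u_k/2$, and $5w\sqrt{\gamma Kt_k}\le u_kt_k/8$. Hence Lem.~\ref{l:pseudo} gives $\Prob(E_k)\ge2/3$.

Let $p_{j,k}$ be the probability that more than half of the first $t_k$ pulls share exactly $j$ digits with $x^*$. These events are disjoint in $j$, so $\sum_jp_{j,k}\le1$. Let $\mathbb Q_j$ be the joint law of $\xi$ and of the run in $f_{\xi^{(j)}}$, with $E_k$ and $J_j$ still defined from $\xi$. For $j\le k$, on $E_k$ more than half of the pulls share exactly $j$ digits with the maximizer of $f_{\xi^{(j)}}$. Therefore $\mathbb Q_j(E_k)\le p_{j,k}$. Applying Lem.~\ref{l:kl} for each $\xi$ and averaging by the convexity of $\kl$, we obtain for every $m$
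\begin{equation}\label{eq:budget}
\Prob\big(E_k,\ N_{J_j}(t_k)\le m\big)\,\log(1/p_{j,k})\le22u_j^2m/\gamma+1 .
\end{equation}

\noindent\textbf{Step 3: Returns at tower-spaced lags.} Let $C_4=22\cdot3200$, $G_0=0$ and
\[
G_r=\big\lceil6\exp\big(12+12C_4w^2K\beta^{-4G_{r-1}}\big)\big\rceil\ge2G_{r-1}.
\]
Fix $r\ge1$ with $G_r\le B$. The sum of $p_{j,k}$ over $1\le j\le B$ and $j+G_r<k\le j+2G_r$ is at most $3B$. So at least $B/2$ levels $j$ have some $k$ in this range with $p_{j,k}\le6/G_r$.

For such a pair take $m=t_{j+2G_{r-1}}$. Then $22u_j^2m/\gamma\le C_4w^2K\beta^{-4G_{r-1}}$, so the probability in Eq.~\ref{eq:budget} is at most $1/12$. With probability at least $2/3-1/2-1/12=1/12$, the event $E_k$ holds, $j$ is a side level, and $N_{J_j}(t_k)>m$. In that case more than $m$ of the first $t_k$ pulls are in $J_j$, and more than $t_k/2\ge m$ are outside it. Hence some switch inside $(t_{j+2G_{r-1}},t_{j+2G_r}]$ enters or leaves $J_j$.

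For fixed $j$ these windows are disjoint, and a switch enters or leaves the intervals of at most two side levels. If $\bar r$ is the number of $r\ge1$ with $G_r\le B$, we conclude that $\E S_n\ge B\bar r/48$. Finally, $\log^*G_1\le\log^*(wK)+C$, and $\log^*G_{r+1}\le\log^*G_r+C$ for $r\ge1$ because $G_r\ge w^2K$. From $G_{\bar r+1}>B\ge c\log n$ we get $\bar r\ge c(\log^*n-\log^*(wK)-C)$. The bound holds on average over $\xi$, and therefore for some $\xi$. \qed

\section{Analysis of the Algorithms}

\subsection{Concentration Inequality}

We need a variance term that is linear in $\Gamma$, where that of~\cite{azar} is quadratic. Inequalities of this kind are due to Rio~\cite{rio}. We include a short proof of a maximal version.

\begin{lemma}\label{l:conc}
Suppose that, after any history, $x$ is pulled up to $m$ times in a row. Let $X_j$ be the sum of the first $j$ values of $r-f(x)$, and let $\zeta=\max_j|X_j|/m$, the maximum being over the pulls actually made. Then $\Prob(\zeta>\eta)\le6\exp(-m\eta^2/(12\gamma))$ for all $\eta>0$.
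\end{lemma}

\begin{proof}
We may assume that $\eta\le1$ and that all $m$ pulls are made. Let $\E_j$ denote conditional expectation after $j$ pulls, $\delta_j=X_j-X_{j-1}$ and $Y_j=\E_j[X_m-X_j]$. Then $|Y_j|\le\Gamma$ and $\E_{j-1}[\delta_j+Y_j]=Y_{j-1}$. For $|\mu|\le1/(2\gamma)$ we have $1+\mu Y_j\in[1/2,3/2]$ and $e^{\mu\delta_j}\le1+\mu\delta_j+\mu^2$. Hence
\[
\E_{j-1}\big[e^{\mu\delta_j}(1+\mu Y_j)\big]\le1+\mu Y_{j-1}+\mu^2(\Gamma+\tfrac32)\le(1+\mu Y_{j-1})e^{3\gamma\mu^2}.
\]
So $(1+\mu Y_j)\exp(\mu X_j-3\gamma\mu^2j)$ is a positive supermartingale. Its maximal inequality with $\mu=\pm\eta/(6\gamma)$ gives the claim.
\end{proof}

\subsection{Tests and Scans}

Call a test \emph{accurate} if $\zeta\le\eta$. By Lem.~\ref{l:conc}, conditionally on the past,
\begin{equation}\label{eq:tail}
\Prob(\zeta>y\eta)\le e^{-\lambda y^2}\qquad(y\ge1).
\end{equation}
The definition of \Test{} gives three further properties.
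\begin{itemize}
\item[(T1)] If the test does not abort, it returns a value within $\zeta+\eta$ of $f(x)$, and $f(x)\ge\phi-3\eta-\zeta$.
\item[(T2)] An accurate test with $f(x)\ge\phi$ does not abort.
\item[(T3)] The regret of any initial part of the test is at most $m(f^*-\phi)_++2m\eta+1\le m((f^*-\phi)_++3\eta)$.
\end{itemize}
Let $v_h^*$ be the node of depth $h$ whose cell contains $x^*$. Its arm has gap at most $\eps_h$. A scan is \emph{well started} if $v^*_{h-1}\in A_{h-1}$ and $|\theta-f^*|\le a\eps_h$. It \emph{succeeds} if $v_h^*\in A_h$ and it reports a value with $|\hat\theta_h-f^*|\le4\eps_h$.

\begin{lemma}\label{l:scan}
A call $\Scan(h,\theta,\lambda)$ runs at most $4Q_h$ tests, whose nominal lengths sum to at most $M=CQ_h\gamma\lambda\eps_h^{-2}$. The regret of any initial part of it is at most $M(|\theta-f^*|+(a+5)\eps_h)$. The probability that it is well started and does not succeed is at most $8e^{-\lambda}$. This remains true when other tests are run between its own.
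\end{lemma}

\begin{proof}
There are at most $2Q_h$ filter tests, at most $Q_h2^{-i}$ matches in round $i\le\log_2Q_h$, and one final test. The bound on the lengths follows from $\sum_i2^{-i}(25/16)^i(\lambda+i+2)\le C\lambda$, and the regret bound follows from (T3).

If the scan is well started, then $f^*-(2a+2)\eps_h\le\phi\le f^*-2\eps_h$. By (T1), a node that passes an accurate filter test has gap at most $(2a+6)\eps_h\le3\rho^{h-b}$. By Asm.~\ref{a:dim} at depth $h-b$, there are at most $2^bK\rho^{-dh}\le Q_h/2$ such nodes; this is trivial if $h<b$. By Eq.~\ref{eq:tail} and Markov's inequality, the probability that $Q_h/2$ or more filter tests are inaccurate is at most $4e^{-\lambda}$. Outside that event no node is refused because of the limit $Q_h$. The filter test of $v_h^*$ is inaccurate with probability at most $e^{-\lambda}$, and otherwise $v_h^*$ is admitted by (T2).

Now consider the matches on the path from the slot of $v_h^*$ to the top of the bracket. Whether a match is on this path is determined before it is played. All their tests are therefore accurate, except with probability $\sum_{i\ge1}2e^{-\lambda-i}\le2e^{-\lambda}$. In a match of round $i$ with accurate tests, if one contestant has mean at least $\phi$, then the mean of the winner is lower than that mean by at most $4\eta_i$. Since $\sum_i4\eta_i\le\eps_h$, induction shows that every winner on the path has mean at least $f^*-2\eps_h\ge\phi$. If the final test is accurate too, it reports a value within $4\eps_h$ of $f^*$. The failure probabilities sum to at most $8e^{-\lambda}$. Only the conditional bound in Eq.~\ref{eq:tail} was used, so interleaving has no effect.
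\end{proof}

\subsection{Proof of Thm.~\ref{t:upper}}

The \emph{current} scan of depth $h$ in epoch $k$ is the last one made in epochs $1,\dots,k$. Its confidence parameter $\lambda_{k,h}$ is deterministic. Let $H_k$ be the largest $h\in\{0,\dots,k\}$ such that the current scans of depths $1,\dots,h$ all succeeded.

\medskip\noindent\textbf{Step 1: Current scans are reliable enough.} We claim that
\begin{equation}\label{eq:fresh}
e^{-\lambda_{k,h}}\le\rho^{2(k-h)} .
\end{equation}
For \Sweep{} we have $\lambda_{k,h}=\lambda(k-h)$, and the claim follows from the choice of $C_1$. \Tower{} scans depth $h$ at lag $0$. For each $r\ge1$ it also scans it at some lag in $[g_r,2g_r)$, because one of the corresponding epochs is divisible by $g_r$. Choose $r\ge0$ with $2g_r\le k-h<2g_{r+1}$. Then $\lambda_{k,h}\ge\lambda(g_r)=4\log(e/\rho)g_{r+1}\ge2\log(1/\rho)(k-h)$.

\medskip\noindent\textbf{Step 2: The depth that is correct.} By induction on $h$, we have $|\theta_h-f^*|\le5\eps_h$ for $h\le H_k$. Indeed, the multiple of $\eps_h$ nearest to $\hat\theta_h$ is within $5\eps_h$ of $f^*$, and hence within $10\eps_{h-1}$ of $\theta_{h-1}$. Summing the permitted increments gives
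\begin{equation}\label{eq:theta}
|\theta_h-f^*|\le\frac{15}{1-\rho}\,\eps_{H_k}=a\,\eps_{H_k+2}\qquad(H_k\le h\le k).
\end{equation}
Whenever \Tower{} rescans a depth, it also rescans all greater depths. If $H_k<k$, its current scan of depth $H_k+1$ was therefore well started and failed. By Lem.~\ref{l:scan} and Eq.~\ref{eq:fresh},
\begin{equation}\label{eq:depth}
\Prob(H_k<h)\le C\rho^{2(k-h)}\qquad(h\le k).
\end{equation}
For \Sweep, suppose that $H_k<h$ and $H_{k-1}\ge h-2$. Then Eq.~\ref{eq:theta} for epoch $k-1$ gives $|\theta^{\rm old}-f^*|\le a\eps_h$, so the first failing scan was well started. Thus $\Prob(H_k<h)\le\Prob(H_{k-1}<h-2)+C\rho^{2(k-h)}$. Each iteration of this inequality increases the lag by one, so Eq.~\ref{eq:depth} holds again. For both algorithms,
\begin{equation}\label{eq:mean}
\E\,\eps_{H_k}\le\eps_k+\sum_{h=1}^k\eps_{h-1}\Prob(H_k<h)\le C\eps_k .
\end{equation}
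Moreover, the estimate $\theta$ given to the current scan of depth $h$ satisfies
\begin{equation}\label{eq:input}
|\theta-f^*|\le a(\eps_h+\eps_{H_k}+\eps_{H_{k-1}}).
\end{equation}

\noindent\textbf{Step 3: Bound on the regret.} By Lem.~\ref{l:scan}, a scan of depth $h$ made in epoch $k$ has total nominal length at most
\begin{equation}\label{eq:length}
Cg\gamma K\rho^{-(d+2)k}\rho^{3(k-h)/2}.
\end{equation}
These bounds sum to at most $T_k$ if $C_2$ is large enough. By Lem.~\ref{l:scan} and Eq.~\ref{eq:mean}--\ref{eq:length}, the scans of epoch $k$ have expected regret at most $CT_k\sum_{h\le k}\rho^{3(k-h)/2}\eps_h\le CT_k\eps_k$.

The arm pulled in the rest of the epoch was reported at a depth of at least $H_k$, unless no arm is reported, in which case $H_k=0$. Let $\zeta_h$ be the value of $\zeta$ in the final test of the current scan of depth $h$, and $0$ if there is no such test. By (T1) and Eq.~\ref{eq:input}, the gap of that arm is at most
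\[
C(\eps_{H_k}+\eps_{H_{k-1}})+\sum_{h\le k}(\zeta_h-\eps_h)_+ .
\]
By Eq.~\ref{eq:tail} and~\ref{eq:fresh}, $\E(\zeta_h-\eps_h)_+\le\eps_h\rho^{2(k-h)}$, so the expected gap is at most $C\eps_k$. The number of remaining pulls is known when they begin, so by Asm.~\ref{a:mix} their expected regret is at most $CT_k\eps_k+\Gamma\le CT_k\eps_k$.

The same bounds hold for an epoch cut off at step $n$. If $n$ lies in epoch $k\ge2$, then $T_{k-1}\le n$, and
\[
\E R_n\le C\sum_{l\le k}T_l\eps_l\le Cg\gamma K\rho^{-(d+1)k}\le C(g\gamma K)^{\frac1{d+2}}n^{\frac{d+1}{d+2}}.
\]
In the first epoch the final bound follows from $R_n\le n\le T_1$. Since $g\le Cw^2$, both regret bounds are proved.

\medskip\noindent\textbf{Step 4: Switches.} Step $n$ lies in an epoch $k\le C\log n$. Each test causes at most one switch, and so does the last part of each epoch. For \Sweep{} this gives $S_n\le CK\sum_{l\le k}\sum_{h\le l}\rho^{-dh}$. This is at most $CKk^2$ if $d=0$, and at most $CK\rho^{-dk}\le CK(n/(\gamma K))^{d/(d+2)}$ if $d>0$.

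\Tower{} makes at most $\sum_{l\le k}L_l\le k(1+2\bar r)$ scans, where $\bar r$ is the number of $r\ge1$ with $g_r\le k$. We have $g_1\ge w$ and $g_{r+1}\ge\max(2g_r,\rho^{-g_r/2})$. Hence $g_{r+2}\ge e^{g_r}$ for all $r\ge C$, and so $\bar r\le C(1+\log^*n-\log^*w)$. Each scan runs $O(K)$ tests.

\medskip\noindent\textbf{Step 5: Memory.} A test or a match needs a constant number of integers of $O(\log n)$ bits. A bracket holds at most one waiting node per round. Given $\theta_{h-1}$, the estimate $\theta_h$ takes a bounded number of values, so a chain of estimates takes $O(k)$ bits.

For $d=0$, \Tower{} stores $A_h$ as a mask of $O(K)$ bits on the children of $A_{h-1}$, and names the nodes of $A_h$ by their rank. It runs one bracket at a time, so it uses $O(Kk+\log n)$ bits. \Sweep{} stores the current path and, for each of $k$ depths, a counter and $O(\log Q_k)=O(\log n)$ nodes of at most $k$ bits each. This is $O(\log^3n)$ bits. \qed

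\subsection{Proof of Cor.~\ref{c:table}}

For the lower bound on the regret, use the notation of App.~\ref{app:memory} and let $j$ be the least level with $t'_j\ge n$. Then $j>s$ and $u_j\ge c\sqrt{\gamma K/n}$. Let $J=I_{i,j+1}$. The events $\{N_J(n)>n/2\}$ are disjoint in $i$. By the Pinsker bound of Step~1 there, their $\Prob^J$-probabilities average at most $1/\kappa+1/6<1/2$. Hence $\E R_n\ge\E\bar R_n\ge u_jn/4$ in one of these environments. Thm.~\ref{t:upper} gives the matching upper bound.

The first two rows of the table follow from Thm.~\ref{t:memory}, \ref{t:star} and~\ref{t:upper}. For the third row, Steps~1 and~2 of App.~\ref{app:star} with $r=1$ and $t=n$ use (E) only at step $n$ and give $\E S_n\ge cK\log n$. Conversely, take $w=1$ in the definition of \Tower, and let $k$ be the least integer with $T_k\ge n$. Run only epoch $k$, scanning all depths $1,\dots,k$. Eq.~\ref{eq:fresh} holds by the choice of $C_1$, so Steps~2--5 above apply with the terms in $H_{k-1}$ omitted. They give regret $O(\sqrt{\gamma Kn})$ with $O(K\log n)$ switches and bits. \qed

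\end{document}
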